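# The Benefit and the Cost of Erasing the Association Graph of Dependent Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Applications that adapt to their users collect data traces, and dependency between the traces makes them easier to de-anonymize. Takbiri, Houmansadr, Goeckel and Pishro-Nik record pairwise dependency in an association graph and propose joint obfuscation that erases its edges. We determine the limits of this remedy in the worst case over all joint laws with given pairwise statistics. The data of the $n$ users are i.i.d. in time and take $r$ values, with probabilities bounded away from zero.

First, suppose that the graph is already empty and the noise level is $n^{-\beta}$, $0<\beta\le1$. An adversary who knows the joint law can, in the worst case, recover all data from a constant number $m$ of observations if $\beta(r^m-1)>2m$, and never can if $\beta(r^m-1)<2m$. Next, for weakly dependent groups of fixed size, we show that a linear program gives the worst-case noise needed to erase the graph, up to a factor independent of the group size. Finally, for fair bits in groups of size $s$ with common correlation $(\lambda-1)/(s-1)$, this noise tends to $\frac14(1-\lambda^{-1/2})$ as $n$ and then $s$ grow, subject to a divisibility condition on $s$. As $\lambda\to1$, adding up the known costs for pairs can therefore be improved by a factor of two and no more.

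## I. Introduction

Route planners, recommendation services and connected devices all rely on time series supplied by their users. These traces are commonly protected by replacing names with pseudonyms and by adding noise. An adversary can still compare the released traces with what it knows about each user.

The limits of such statistical matching are known for mutually independent users with randomly drawn profiles. Anonymization alone gives perfect privacy for up to $n^{2/(r-1)-\alpha}$ observations per user, for any $\alpha>0$ [3]. For binary data, a noise level $n^{-\beta}$ with $\beta<1$ gives perfect privacy for traces of any length [2].

Takbiri et al. [1] showed that dependency shortens the safe trace length. They join two users in an *association graph* when their data are dependent, and they break the privacy of a group of size $s$ with $n^{2/(s(r-1))+\alpha}$ observations. Gaussian versions of the attack appear in [4], [5]. The remedy in [1] is to erase the graph by joint obfuscation. Two binary users with means $p_u,p_v$ can be made independent with

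$$\check a(u,v)=\frac{|\mathrm{Cov}(X_u,X_v)|}{\max\{p_u,p_v,1-p_u,1-p_v\}}\tag{1}$$

expected flips per time step. For larger groups, [1] suggests repeating this operation edge by edge, and gives neither a bound on the total noise nor a lower bound. We ask how much privacy an empty graph guarantees, and how far the sum of the costs (1) can be improved.

It is known that arbitrary correlations can defeat privacy mechanisms [6], [7]. Our first question differs in that no two users are correlated at all. For the second question, the case of two bits was solved exactly by Çelik et al. [8]. For real data and squared error, the optimal linear whitening is due to Eldar and Oppenheim [9].

A parallel line of work studies the distance to pairwise independence in total variation [10], [11]. O'Donnell and Zhao [11] show that $n$ fair bits with small correlations, each at most $\rho$, are within $O(n\rho)$ of pairwise independence, and that this is tight. Total variation charges the same for changing one user as for changing all of them, so those results do not determine the noise per user. We borrow two techniques from [11]: mixing in a correcting law, and linear programming duality. Pairwise independent laws on random supports were studied in [12]. The last step of our Lemma 1 is an elementary relative of the Friedgut–Kalai–Naor theorem [13].

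Section II gives the model. Section III treats privacy under an empty graph, Section IV treats the cost of erasing the graph, and Section V concludes.

### A. Summary of the Results

Theorem 1 locates the worst-case no-privacy region for pairwise independent users, against an adversary who knows their joint law. Without obfuscation, three observations can expose every binary user, while two cannot. For $r\ge4$, one observation can suffice.

Theorem 2 finds the worst-case cost of erasing the graph, up to a constant factor, for every pattern of weak dependency inside groups of fixed size. The upper bound needs only shared randomness. The lower bound holds even if the users pool all their data.

Theorem 3 finds the asymptotically exact cost for large groups of equally correlated fair bits. The cost stays constant although each user's sum of squared correlations tends to zero.

## II. Framework

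We use the $r$-state i.i.d. model of [1].

**Data Points Model:** User $u$ holds $X_u(k)\in\{0,\dots,r-1\}$ at time $k=1,\dots,m$. The vectors $X(k)=(X_u(k))_{u\le n}$ are i.i.d. over time, and $\mathbf X$ denotes all of them. We omit $k$ when discussing a single time. The marginal distributions $\mathbf p_u$ are arbitrary, subject to $p_u(i)\ge\tau$ for a fixed $\tau>0$.

**Association Graph:** For $u\ne v$, define the $r\times r$ matrix

$$C_{uv}(i,j)=\mathbb P(X_u=i,X_v=j)-p_u(i)p_v(j),$$

and let $|C_{uv}|$ be its largest entry in absolute value. The graph has an edge $uv$ when $C_{uv}\neq0$. We say that the users form *groups of size $s$* if they split into $N=n/s$ sets of size $s\ge2$ with no edges between different sets.

**Obfuscation Model:** In *independent obfuscation*, user $u$ draws $R_u$ uniformly from $[0,a_n]$, once. Each of its symbols is then replaced, with probability $R_u$, by a uniformly chosen different symbol. A *joint scheme* is any random $Z\in\{0,\dots,r-1\}^n$ jointly distributed with $X$. Its *noise* is $\frac1n\sum_u\mathbb P(Z_u\ne X_u)$.

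**Anonymization Model:** The obfuscated traces are released in uniformly random order. The result is $\mathbf Y$.

**Adversary Model:** The adversary observes $\mathbf Y$ and knows the joint law of $X$. This is more knowledge than the attacks in [1] use.

**Definition 1** ([1])**.** Let $\mathbb P_e^*(u,k)$ be the least error probability in estimating $X_u(k)$ from $\mathbf Y$. User $u$ has *no privacy* at time $k$ if $\mathbb P_e^*(u,k)\to0$ as $n\to\infty$.

**Definition 2.** Define $C^Z_{uv}$ from $Z$ as above, and put $\epsilon_n=\max_{u\ne v}|C^Z_{uv}|$. A scheme *erases the graph* if $\epsilon_n=0$. A sequence of schemes is *de-correlating* if $\epsilon_n\to0$.

Our schemes erase the graph exactly. Our lower bounds on noise apply to all de-correlating sequences. They concern a single time step, so they also cover schemes with memory.

**Discussion 1:** The graph constrains only pairs. Our hard examples have higher-order dependency between users who share no edge. They do not contradict [1, Theorem 5] when the groups there are taken to be mutually independent.

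## III. Privacy Under an Empty Association Graph Using Anonymization and Obfuscation

We begin with the situation that de-correlation aims to reach.

**Theorem 1.** *Fix $r\ge2$, $m\ge1$ and $\tau>0$. Suppose that independent obfuscation is used, with either*

- *$a_n=n^{-\beta}$ for some $0<\beta<1$, or*
- *$0\le a_n\le1/n$, in which case we put $\beta=1$.*

*(a) If $\beta(r^m-1)>2m$, then for any marginals there is a joint law with an empty association graph for which the adversary recovers all of $\mathbf X$ with probability $1-o(1)$. In particular, every user has no privacy.*

*(b) If $\beta(r^m-1)<2m$, then for every joint law with an empty association graph and every $k$,*

$$\frac1n\sum_u\mathbb P_e^*(u,k)\ \ge\ \frac\tau2\left(1-\frac{\beta(r^m-1)}{2m}\right)-o(1).$$

**Discussion 2:** For every $\beta>0$, part (a) applies with a constant $m$. Thus the guarantees for independent users in [2], [3] cannot be deduced from an empty graph. Part (b) rules out a complete loss of privacy, but does not assert perfect privacy.

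**Proof of Theorem 1.** The first three steps prove (a), and the fourth proves (b). For (a), choose $\delta>0$ with

$$(\beta/2-\delta)(r^m-1)>m(1+\delta).\tag{2}$$

Draw $M=\lceil n^{1+\delta}\rceil$ codewords $x^1,\dots,x^M$ independently from the product law $\prod_u\mathbf p_u$. Let $\nu$ be the law of a uniformly chosen codeword.

**First step: Making the graph empty.** Put $b=\tau/r$. Let $\phi(x)$ have the coordinates $\phi_0=b$ and

$$\phi_{u,i}=\mathbf 1\{x_u=i\}-p_u(i),\qquad 1\le u\le n,\quad 1\le i\le r-1.$$

Then $\|\phi\|^2\le3n$. Under the product law, $\Gamma=\mathbb E\phi\phi^T$ is block diagonal and has operator norm at most $1$. Let $B=\mathbb E_\nu\phi\phi^T-\Gamma$.

We use the matrix Bernstein inequality [14]. For independent centered symmetric $d\times d$ matrices with $\|A_j\|\le L$ and $\|\mathbb EA_j^2\|\le L$, it gives

$$\mathbb P\Big(\Big\|\frac1M\sum_jA_j\Big\|\ge t\Big)\le2d\,e^{-Mt^2/(3L)},\qquad 0<t\le1.$$

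With $L=3n$, we get $\|B\|\le n^{-\delta/3}$ with high probability.

Put $\vartheta=n^{-\delta/6}$, and let $T$ be $-B/(b^2\vartheta)$ with its diagonal set to zero. Then $\|T\|\to0$. The operator norm is submultiplicative under entrywise products, so the entrywise sine satisfies $\|\sin(\pi T/2)\|\le\sinh(\pi\|T\|/2)\le1$. Hence $I+\sin(\pi T/2)$ is the covariance matrix of a centered Gaussian vector. By Sheppard's arcsine formula, the signs $\zeta$ of this vector satisfy $\mathbb E\zeta\zeta^T=I+T$.

Define a law $\nu'$ as follows. Given $\zeta$, the users are independent. User $u$ takes the value $i\ge1$ with probability $p_u(i)+b\zeta_0\zeta_{u,i}$, and takes $0$ otherwise. Our choice of $b$ makes these valid probabilities.

Consider the products $\phi_0\phi_{u,i}$, and $\phi_{u,i}\phi_{v,j}$ for $u\ne v$. Their means under $\nu$ are the corresponding entries of $B$. Their means under $\nu'$ are the entries of $-B/\vartheta$. They therefore have mean zero under

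$$\mu=(\nu+\vartheta\nu')/(1+\vartheta).$$

So $\mu$ has the required marginals and an empty graph. The laws of $m$ samples from $\mu$ and from $\nu$ differ by at most $m\vartheta\to0$ in total variation. It remains to attack $\nu$.

**Second step: The adversary's algorithm.** For a tuple $j=(j_1,\dots,j_m)$ of distinct indices, let $H(j)$ be the histogram of the $n$ traces $(x_u^{j_1},\dots,x_u^{j_m})$. It has $r^m$ cells. The true indices are distinct with high probability, and by symmetry we take them to be $j^*=(1,\dots,m)$.

The adversary computes the histogram $\widehat H$ of the observed traces. Let $W=I+O(a_n)$ be the transition matrix for obfuscating a whole trace, averaged over $R_u$. Given the data, users are obfuscated independently, and each trace changes with probability at most $ma_n$. Thus $\widehat H$ has mean $WH(j^*)$ and total variance at most $2mna_n$. By Chebyshev's inequality, with high probability

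$$\|W^{-1}\widehat H-H(j^*)\|_\infty\le w,\qquad w=n^{(1-\beta)/2+\delta}.$$

The adversary outputs the codewords of any tuple that satisfies this inequality. It now suffices to show that, with high probability, no $j\ne j^*$ has

$$\|H(j)-H(j^*)\|_\infty\le2w.\tag{3}$$

**Third step: Excluding the other tuples.** Suppose that $\Theta(n)$ independent items fall into a fixed number $q$ of cells, with all probabilities bounded below. Then every histogram has probability $O(n^{-(q-1)/2})$. Indeed, each item's law contains a constant multiple of the uniform law. So, except with exponentially small probability, $\Omega(n)$ items are drawn uniformly, and Stirling's formula gives the bound.

Let $j$ contain $\ell\ge1$ indices outside $j^*$. Condition on $x^1,\dots,x^m$. With high probability every cell of $H(j^*)$ holds at least $\tau^mn/2$ users. The $m-\ell$ true codewords used by $j$ then divide the users into $r^{m-\ell}$ classes of size $\Theta(n)$. The new codewords divide each class independently into $r^\ell$ cells. Therefore (3) has probability

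$$O\big((w/\sqrt n)^{r^m-r^{m-\ell}}\big).$$

By concavity in $\ell$, the exponent is at least $\ell(r^m-1)/m$. There are $O(M^\ell)$ such tuples, so (2) makes the union bound tend to zero.

If $\ell=0$, then $j$ is a reordering of $j^*$. In that case (3) forces the numbers of zeros in two true codewords to differ by $O(w)$. This has probability $O(w/\sqrt n)\to0$.

The error probability, averaged over codebooks, thus tends to zero. Some codebook has vanishing error and also satisfies the bound on $\|B\|$. This proves (a).

**Fourth step: The converse.** The observation $\mathbf Y$ is a random ordering of $\widehat H$, so

$$I(\mathbf X;\mathbf Y)=\mathbb H(\widehat H)-\mathbb H(\widehat H\mid\mathbf X),$$

where $\mathbb H$ denotes entropy. The obfuscated traces are pairwise independent, so each count has variance at most $n$ and entropy at most $\frac12\log n+O(1)$. One count is determined by the others. Hence $\mathbb H(\widehat H)\le\frac12(r^m-1)\log n+O(1)$.

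Suppose $\beta<1$. For a nonzero trace $y$, let $y^-$ be $y$ with its first nonzero symbol set to zero. In addition to $\mathbf X$, condition on the following information about each user. If its true trace is $y\neq0$ and its obfuscated trace lies in $\{y,y^-\}$, reveal only that fact. Otherwise reveal its obfuscated trace.

The numbers of users moved from $y$ to $y^-$ are then independent binomials with success probability $\Theta(a_n)$. By Chebyshev's inequality, with high probability each has $\Theta(n)$ trials, and so has entropy at least $\frac12\log(na_n)-O(1)$. The pairs $\{y,y^-\}$ form a tree, so $\widehat H$ determines all $r^m-1$ binomials. Consequently,

$$I(\mathbf X;\mathbf Y)\le\big(\tfrac12\beta(r^m-1)+o(1)\big)\log n.\tag{4}$$

For $\beta=1$, the bound on $\mathbb H(\widehat H)$ already gives (4). The $X(k)$ are independent and play symmetric roles, so $I(X(k);\mathbf Y)\le I(\mathbf X;\mathbf Y)/m$.

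The Hamming distance from $X(k)$ to any fixed vector has mean at least $\tau n$ and variance at most $n/4$. It is therefore at most $\tau n/2$ with probability at most $1/(\tau^2n)$. If an estimate based on $\mathbf Y$ comes this close with probability $q$, the data processing inequality gives

$$I(X(k);\mathbf Y)\ge q\log(\tau^2n)-\log2.$$

Thus $q\le\beta(r^m-1)/(2m)+o(1)$. The average error probability is at least $(1-q)\tau/2$, which proves (b). ∎

## IV. The Cost of Erasing the Association Graph

### A. A Population That Restricts Every Scheme

A scheme can save noise by inspecting a whole group before deciding which symbols to change. We construct a population in which doing so creates new edges between groups.

A *cluster law* for a group is the law of a pair $(\pi,X)$. Here $\pi$ is a random partition of the group into clusters, and the vectors $X_c$, $c\in\pi$, are independent given $\pi$. The law has *floor* $b$ if every nonzero $\mathbb P(X=x\mid\pi)$ is at least $b$. A report $\widetilde Z$ *reads one cluster* if

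$$\mathbb P(\widetilde Z=i\mid\pi,X)=\sum_{c\in\pi}t_{\pi,c}\,Q_{\pi,c}(i\mid X_c)\tag{5}$$

for some probability vectors $t_\pi$ and channels $Q_{\pi,c}$. Such a report behaves as if a cluster were chosen without seeing the data, and only that cluster were consulted.

**Lemma 1.** *Fix $s$, $r$ and $b>0$, and assign a cluster law with floor $b$ to each of $N$ groups of size $s$. These laws can be coupled so that:*

- *any two users in different groups are independent;*
- *for every de-correlating sequence of schemes there are reports $\widetilde Z_u$, each reading one cluster of the group of $u$, with $\frac1n\sum_u\mathbb P(\widetilde Z_u\ne Z_u)\to0$ as $N\to\infty$.*

*Proof.* We make each Fourier character that involves two or more clusters identical across many groups. Nearly uncorrelated reports cannot all correlate with one random variable, so a scheme must avoid these characters.

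**First step: The coupling.** Generate a group from a uniform point $\omega=(\omega_0,\dots,\omega_s)$ of the torus $(\mathbb R/\mathbb Z)^{s+1}$. Use $\omega_0$ to choose $\pi$, and then use $\omega_{\min c}$ to choose $X_c$. In each choice, assign one interval to each outcome. Then $(\pi,X)$ is constant on each of $O(1)$ boxes.

For $\kappa\in\mathbb Z^{s+1}$, let $\chi_\kappa$ be the character with frequency $\kappa$. Call $\kappa$ *mixed* if at least two of $\kappa_1,\dots,\kappa_s$ are nonzero. Every indicator $\mathbf 1\{X_u=i\}$ has the form $\sum_jf_j(\omega_0,\omega_j)$, so it has no mixed frequencies.

Let $\mathcal K$ be the set of mixed $\kappa$ with $\|\kappa\|_\infty\le K$, and put $J=|\mathcal K|$. Let $K\to\infty$ so slowly that $J^J=o(N)$. Divide the groups into independent batches of size $J^J$. Generate the $o(N)$ remaining groups independently, and ignore them below.

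Index the groups of a batch by $g\in\{1,\dots,J\}^{\mathcal K}$, and generate group $g$ from

$$\omega^g=\omega^*+\sum_{\kappa\in\mathcal K}\varphi_{\kappa,g_\kappa}.$$

Here $\omega^*$ is uniform on the torus, $\varphi_{\kappa,j}$ is uniform on the subgroup $\{\chi_\kappa=1\}$, and all these variables are independent. Each $\omega^g$ is uniform, so each group has its prescribed law.

Suppose $g_\kappa\ne g'_\kappa$. Then $\varphi_{\kappa,g_\kappa}$ does not occur in $\omega^{g'}$. Averaging over it annihilates every character of $\omega^g$ whose frequency is not an integer multiple of $\kappa$. All nonzero multiples of $\kappa$ are mixed. Hence $\mathbb P(X_u=i\mid\omega^{g'})=p_u(i)$ for every $u$ in group $g$, which proves the first claim.

**Second step: Removing the mixed frequencies.** Fix $\kappa\in\mathcal K$ and a symbol $i$. Consider $J$ groups whose indices differ only in coordinate $\kappa$. They share the same variable $\chi=\chi_\kappa(\omega^g)$, which has mean zero and modulus one.

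Take one user from each of these groups, and let $V_u=\mathbf 1\{Z_u=i\}$. For suitable complex numbers $\alpha_u$ of modulus one, the Cauchy–Schwarz inequality gives

$$\frac1J\sum_u|\mathbb EV_u\chi|\le\Big\|\frac1J\sum_u\alpha_u(V_u-\mathbb EV_u)\Big\|_2\le\sqrt{1/J+\epsilon_n}.\tag{6}$$

Now let $(\pi,X)$ refer to the group of $u$, and put $f=\mathbb E[V_u\mid\pi,X]$. Write $f=h_{u,i}+\psi_{u,i}$, where

$$h_{u,i}=\mathbb E[f\mid\pi]+\sum_{c\in\pi}\big(\mathbb E[f\mid\pi,X_c]-\mathbb E[f\mid\pi]\big).$$

Conditional independence gives $\mathbb E[\psi_{u,i}\mid\pi,X_c]=0$ for every cluster $c$. It follows that $\|\psi_{u,i}\|_2^2=\mathbb E[V_u\psi_{u,i}]$. It also follows that $\mathbb E[\psi_{u,i}\mid\omega_0,\omega_j]=0$ for every $j$, so $\psi_{u,i}$ has only mixed frequencies.

The function $\psi_{u,i}$ is bounded by $s+1$ and is constant on $O(1)$ boxes. Its Fourier coefficients are therefore $O\big(\prod_j\min\{1,1/|\kappa_j|\}\big)$. So the part with $\|\kappa\|_\infty>L$ has $L^2$ norm $O(L^{-1/2})$. Expanding $\mathbb E[V_u\psi_{u,i}]$ and using (6), we obtain, for $L\le K$,

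$$\frac1n\sum_u\|\psi_{u,i}\|_2^2=O\Big(L^{-1/2}+L^{s+1}\sqrt{1/J+\epsilon_n}\Big).$$

The constants depend only on $s$ and $r$. Letting $N\to\infty$ and then $L\to\infty$ shows that this average tends to zero.

**Third step: Obtaining the form (5).** Let $\eta_u(\pi)$ be the maximum of $|\psi_{u,i}(\pi,x)|$ over all $i$ and all $x$ that are possible given $\pi$. The floor gives $\mathbb E\eta_u^2\le b^{-1}\sum_i\|\psi_{u,i}\|_2^2$, so $\frac1n\sum_u\mathbb E\eta_u\to0$.

Since $\sum_ih_{u,i}=1$, the numbers

$$\tilde h_{u,i}=(h_{u,i}+\eta_u)/(1+r\eta_u)$$

form a probability vector. It is within $3r\eta_u$ in $\ell_1$ of the conditional law of $Z_u$. Let $\widetilde Z_u$ have this conditional law and be maximally coupled with $Z_u$.

For fixed $\pi$, we can write $\tilde h_{u,i}=\sum_cf_c(i,x_c)$. The possible $x$ form a product set, so $\sum_c\min_{x_c}f_c(i,x_c)\ge0$. By moving constants between the terms, we can make every $f_c$ nonnegative. Varying one $x_c$ in the identity $\sum_i\tilde h_{u,i}=1$ shows that $t_c=\sum_if_c(i,x_c)$ does not depend on $x_c$. Taking $Q_c=f_c/t_c$ whenever $t_c>0$ gives (5). ∎

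### B. $r$-State i.i.d. Model

Let $e_0,\dots,e_{r-1}$ be the standard basis of $\mathbb R^r$. A *pattern* $\sigma$ assigns to each user a vector $\sigma_u$ of the form $e_i-e_j$, possibly zero. Let $|\sigma|$ count the users with $\sigma_u\ne0$. Define

$$\gamma(C)=\min\Big\{\sum_\sigma w_\sigma|\sigma|\ :\ w\ge0,\ \ \sum_\sigma w_\sigma\,\sigma_u\sigma_v^T=-C_{uv}\ \text{ for all }u\ne v\Big\}.$$

The rows and columns of $C_{uv}$ sum to zero, so

$$C_{uv}=\sum_{i,j\ge1}C_{uv}(i,j)\,(e_i-e_0)(e_j-e_0)^T.\tag{7}$$

Patterns supported on two users therefore give a feasible solution. For $r=2$, they show that

$$\gamma(C)\le\sum_{u\ne v}|\mathrm{Cov}(X_u,X_v)|.\tag{8}$$

Sums over $u\neq v$ run over ordered pairs.

**Theorem 2.** *(a) For every joint law, some scheme erases the graph with noise at most $\gamma(C)/(\tau^2n)$. Each user needs only its own data and shared randomness.*

*(b) Fix $s$, $r$ and $\tau$. Suppose that the pairwise statistics satisfy:*

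- *the users form groups of size $s$;*
- *$\sum_{v\ne u}|C_{uv}|\le\tau^2/4$ for every $u$.*

*Then there is a joint law with these pairwise statistics for which every de-correlating sequence of schemes has noise at least $\gamma(C)/(8n)-o(1)$.*

**Discussion 3:** Let $r=2$, and identify each $\sigma_u$ with a number in $\{0,\pm1\}$. Since $\sum_{u\ne v}\sigma_u\sigma_v\ge-|\sigma|$, we have $\gamma(C)\ge\sum_{u\neq v}\mathrm{Cov}(X_u,X_v)$. So (8) is an equality for nonnegative covariances, which is the case treated in [1, Section VI]. Then $\gamma(C)$ lies between one and two times the sum of (1) over all edges. Under the assumptions of (b), that sum cannot be improved asymptotically by more than a factor of $8$, whatever the shape of the groups.

Negative covariances can be much cheaper. If all covariances in a group equal the same negative number, a single pattern beats (8) by a factor of $s-1$.

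**Proof of Theorem 2.** The first step proves (a), and the other two prove (b).

**First step: The scheme.** Take an optimal $w$. For each pattern $\sigma$, generate an independent Poisson number of tokens with mean $w_\sigma/\tau^2$. Give each token an independent fair sign $\zeta$. A token *hits* the users with $\sigma_u\ne0$.

- A user that is not hit reports $X_u$.
- A user hit exactly once reports a fresh sample from $\mathbf p_u+\tau\zeta\sigma_u$.
- A user hit more than once reports a fresh sample from $\mathbf p_u$.

The marginals are unchanged, and the expected number of users hit is at most $\gamma(C)/\tau^2$.

Fix $u\neq v$, and let $\Lambda$ be the expected number of tokens hitting $u$ or $v$. Only two events contribute to $\mathbb E(e_{Z_u}-\mathbf p_u)(e_{Z_v}-\mathbf p_v)^T$. Either neither user is hit, or a single token hits both and no other token hits either. Hence

$$C^Z_{uv}=e^{-\Lambda}C_{uv}+e^{-\Lambda}\sum_\sigma\frac{w_\sigma}{\tau^2}\,\tau^2\sigma_u\sigma_v^T=0.$$

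**Second step: The hard law.** Put $q_{uv}=2|C_{uv}|/\tau^2$, so that $\sum_vq_{uv}\le1/2$. In each group, build a random matching that contains each edge $uv$ with probability exactly $q_{uv}$. To do so, process the edges in order. When $uv$ is reached, both ends are free with probability at least $1-2(\frac12-q_{uv})\ge q_{uv}$. So the edge can be added with the required conditional probability.

The clusters are the matched pairs and the remaining single users. Give a matched pair the law $\mathbf p_u\mathbf p_v^T+C_{uv}/q_{uv}$, whose entries are at least $\tau^2/2$. Give a single user the law $\mathbf p_u$. This cluster law has the prescribed pairwise statistics and floor $(\tau^2/2)^s$. Each user still has the law $\mathbf p_u$ given $\pi$. Couple the groups by Lemma 1.

**Third step: The lower bound.** Fix a group $g$, and let $C^g$ be its part of $C$. For matrices with $A_{vu}=A_{uv}^T$, write $A(y)=\sum_{u\ne v}y_u^TA_{uv}y_v$, and let $\langle A,C^g\rangle$ be the entrywise inner product. By linear programming duality, we can choose $A$ so that

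$$\langle A,C^g\rangle=\gamma(C^g),\qquad A(\sigma)\ge-|\sigma|\quad\text{for every pattern }\sigma.$$

Patterns on two users show that $|\sigma_u^TA_{uv}\sigma_v|\le1$.

The changes $\xi_u=e_{Z_u}-e_{X_u}$ form a random pattern. Let $\xi'$ be an independent copy of $\xi$, and let $D_g=\mathbb E|\xi|$ be the expected number of changes in the group. Expanding the covariances within the group gives

$$\langle A,C^Z\rangle=\gamma(C^g)+2\sum_{u\ne v}\mathbb E\big[\xi_u^TA_{uv}(e_{X_v}-\mathbf p_v)\big]+\tfrac12\mathbb EA(\xi-\xi').\tag{9}$$

By (7), the left side is at most $s^2r^2\epsilon_n$.

For the last term, choose each $\sigma_u$ independently to be $\xi_u$ or $-\xi'_u$, with equal probabilities. Averaging $A(\sigma)\ge-|\sigma|$ gives $\frac14A(\xi-\xi')\ge-\frac12(|\xi|+|\xi'|)$. So the last term of (9) is at least $-2D_g$.

In the middle term, $e_{X_v}-\mathbf p_v$ is an average of the vectors $e_{X_v}-e_j$. Each integrand is therefore at most $\mathbf 1\{Z_u\ne X_u\}$ in absolute value. Replace $Z_u$ by $\widetilde Z_u$ in this term. By Lemma 1, the total error over all groups is $o(n)$.

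Now condition on $\pi$ and on the cluster $c$ that $\widetilde Z_u$ reads. The expectation vanishes unless $v$ lies in $c$ or in the cluster of $u$. There are at most three such $v\ne u$. Thus the middle terms sum over all groups to at least $-6\sum_gD_g-o(n)$.

Summing (9) yields $8\sum_gD_g\ge\sum_g\gamma(C^g)-o(n)$. Finally, $\sum_g\gamma(C^g)\ge\gamma(C)$, because solutions for the separate groups combine into a solution for $C$. ∎

### C. Two-State Model with Equal Correlations

For the most symmetric groups we can find the constant, and the dependency need not be weak.

**Theorem 3.** *Fix $\lambda>1$ and a multiple $s$ of $2\lceil\lambda/2\rceil$. Suppose that:*

- *every user holds a fair bit, and the users form groups of size $s$;*
- *any two users in a group have correlation coefficient $\rho=(\lambda-1)/(s-1)$.*

*(a) For some joint law with these statistics, every de-correlating sequence of schemes has noise at least $\frac14(1-\lambda^{-1/2})-o(1)$ as $n\to\infty$.*

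*(b) For every joint law with these statistics, some scheme erases the graph with noise at most $\frac14(1-\lambda^{-1/2})+O(s^{-1/3})$. The implied constant depends only on $\lambda$.*

**Discussion 4:** Here the costs (1) add up to $(\lambda-1)/4$ per user. For large $s$, the optimum is smaller by the factor $\lambda+\sqrt\lambda$, which tends to $2$ as $\lambda\to1$.

Part (a) with $\lambda\le2$, Theorem 2(a) and (8) also settle a question about general graphs. Over all populations of fair bits with maximum degree at most $\Delta$ and correlations at most $\rho$ in absolute value, the worst-case cost is $\Theta(\min\{1,\Delta\rho\})$.

**Proof of Theorem 3.** Write the bits as signs $x_u,z_u\in\{\pm1\}$. Within a group, put $S=\sum_ux_u$ and $\bar x=S/s$. Then $\mathbb E[x_uS]=\lambda$ and $\mathbb ES^2=\lambda s$.

**First step: The lower bound.** Let $L=\lceil\lambda/2\rceil$, so that $L\le\lambda\le2L$. Partition the group uniformly at random into clusters of size $2L$. With probability $\lambda/(2L)$, all users in a cluster share one fair sign. Otherwise the cluster holds a uniformly random string with sum zero.

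A cluster sum $S_c$ has mean zero, $\mathbb E|S_c|=\lambda$ and $\mathbb ES_c^2=2L\lambda$. The group is exchangeable and $\mathbb ES^2=\lambda s$, so its correlations equal $\rho$. Couple the groups by Lemma 1.

Condition on $\pi$ and on the cluster $c$ that $\tilde z_u$ reads. There are two cases.

- If $u\in c$, then $\mathbb E[(\tilde z_u-x_u)S]=\mathbb E[(\tilde z_u-x_u)S_c]\ge-4L\,\mathbb P(\tilde z_u\ne x_u)$, while $\mathbb E[x_uS]=\lambda$.
- If $u\notin c$, then $\mathbb P(\tilde z_u\ne x_u)=\frac12$ and $\mathbb E[\tilde z_uS]=\mathbb E[\tilde z_uS_c]\ge-\lambda$.

In both cases,

$$\mathbb E[\tilde z_uS]\ge\lambda\big(1-4\,\mathbb P(\tilde z_u\ne x_u)\big).$$

If the scheme has noise $a$, the average of $\mathbb E[z_uS]$ over all users is therefore at least $\lambda(1-4a)-o(1)$. On the other hand, $\mathbb ES=0$, so in each group

$$\frac1s\sum_u\mathbb E[z_uS]\le\frac1s\sqrt{\mathrm{Var}\Big(\sum_uz_u\Big)\,\lambda s}\le\sqrt{\lambda(1+4s\epsilon_n)}.$$

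Hence $1-4a\le\lambda^{-1/2}+o(1)$, which proves (a).

**Second step: The scheme.** We may assume that $s$ is large. Put $t=\frac12(1-\lambda^{-1/2})$. Split each group into two classes according to the sign of $x_u$, and let $q_\pm=\frac t2(1\pm\bar x)$.

In a class with $\ell$ users and parameter $q$, flip a uniformly random subset. Choose its size from $\{\lfloor q\ell\rfloor,\lceil q\ell\rceil\}$ with mean $q\ell$. Use independent randomness for all classes and groups. Then

$$\mathbb E[z_u\mid X]=(1-t)x_u-t\bar x,\qquad\mathbb P(z_u\ne x_u)=\tfrac t2(1+\lambda/s).$$

The conditional mean is linear. So the reports are fair, and reports in different groups remain uncorrelated, whatever the joint law.

**Third step: The remaining covariances.** For $u\ne v$ in one group, the conditional means have covariance

$$(1-t)^2\rho-\big(2t(1-t)-t^2\big)\frac\lambda s=\frac{2t-t^2}{s}+O(s^{-2}),\tag{10}$$

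where we used $(1-2t)^2\lambda=1$.

The conditional covariance of $z_u$ and $z_v$ is zero if they lie in different classes. Within a class of size $\ell\ge2$, it equals

$$-\frac{4q(1-q)}{\ell-1}+\frac{4V}{\ell(\ell-1)},\tag{11}$$

where $V\le1/4$ is the variance of the subset size.

By Chebyshev's inequality, the event $\mathcal G=\{|\bar x|\le s^{-1/3}\}$ fails with probability at most $\lambda s^{-1/3}$. On $\mathcal G$, expression (11) is $-2(2t-t^2)/s+O(s^{-4/3})$. Also, $\mathbb P(\mathcal G,\ x_u=x_v)=\frac12+O(s^{-1/3})$. The contribution of $\mathcal G$ therefore cancels (10) up to $O(s^{-4/3})$.

Outside $\mathcal G$, the absolute values of (11) sum to at most $1$ over $v$. Altogether,

$$\sum_{v\ne u}|\mathrm{Cov}(z_u,z_v)|=O(s^{-1/3}).$$

By Theorem 2(a) and (8), a further noise of $O(s^{-1/3})$ erases the graph exactly. This proves (b). ∎

**Discussion 5:** The constant cost in Theorem 3 comes from dependency that the graph does not show. Suppose the groups had the same exchangeable law but were mutually independent. Flipping randomly chosen users could then move each group's number of ones to an independent $\mathrm{Binomial}(s,\frac12)$ value. This would make all users mutually independent with noise $O(s^{-1/2})$.

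Likewise, each user's squared correlations sum to only $(\lambda-1)^2/(s-1)$. Real-valued data with these covariances can be whitened with mean squared error $O(1/s)$ per user [9]. Theorem 3 shows that no such guarantee holds for bits.

## V. Conclusion

Erasing the association graph can leave users fully exposed, and it can cost a constant fraction of the data even when every correlation is small. Table I summarizes the results.

**Table I.** Worst-case limits over joint laws with given pairwise statistics, as $n\to\infty$.

| Setting | Quantity | Result |
|---|---|---|
| Empty graph, known joint law, $a_n=n^{-\beta}$, $0<\beta\le1$ | Boundary for recovering all data | $\beta(r^m-1)=2m$ |
| Weakly dependent groups of fixed size | Noise to erase the graph | Between $\gamma(C)/(8n)-o(1)$ and $\gamma(C)/(\tau^2n)$ |
| Equally correlated fair bits, as in Theorem 3 | Noise to erase the graph | $\frac14(1-\lambda^{-1/2})+O(s^{-1/3})$ |

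Theorem 1 leaves the boundary case open. The lower bounds of Section IV concern de-correlation, and do not exclude cheaper routes to privacy that leave the graph in place. They also require a very large number of groups compared with $s$. We do not know how small a population can be and still force these costs.
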